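# Auto Rate-Tuning of the Least-Squares Self-Tuning Regulator in Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-tuning regulator fits a linear predictor by ordinary least squares and acts as if the fit were exact. Åström and Wittenmark argued in 1973 that it finds the optimal controller even in colored noise, where least squares is biased. The classical justification assumes a known input gain, bounded signals, and Ljung's condition $\mathrm{Re}(1/C)>1/2$ on the noise polynomial $C$. We show that a learned gain tunes itself, much as weight norms tune the learning rate under batch normalization. For every identifiable minimum-phase plant with $\mathrm{Re}\,C>0$, the regret is almost surely $O(\log T)$, provided the covariance matrix is shrunk after very large regressors. This parameter-free safeguard acts only finitely often. With no safeguard, the same bound holds for weakly colored noise, and it holds in general unless the output has bursts of order $\sqrt t$ forever.

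## 1 Introduction

The self-tuning regulator (Åström & Wittenmark, 1973) is a prototype of learning while acting greedily. It regresses the next output $y_{t+1}$ on a vector $\phi_t$ of recent outputs and inputs. Given the least-squares estimate $\theta_t$, it chooses the current input so that
$$\theta_t^\top\phi_t=0. \tag{1}$$
Its appeal rests on two claims:

1. It needs no exploration.
2. It needs no noise model. Correlated noise biases least squares, but if the estimates converge, the limiting controller is still optimal.

The first claim is now well understood for white noise (Guo & Chen, 1991; Guo, 1995; Liu, 2026). For the second, the classical result is due to Ljung (1977). It fixes the *gain*, the coefficient of the current input, at its true value, and assumes that the signals stay bounded. It also requires the noise polynomial to satisfy
$$\mathrm{Re}\,(1/C)>1/2\quad\text{on the unit circle.} \tag{2}$$
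The published global theorems for colored noise that we know of use other estimators. We know of no convergence theorem for ordinary least squares in colored noise when the gain is also learned.

**The gain as a learning rate.** Arora, Li & Lyu (2019) studied losses that are invariant to the scale of the weights. There the update is orthogonal to the weights, so their norm grows by the Pythagorean theorem, and this growth tunes the effective learning rate. The rule (1) has the same invariance. The direction of $\theta_t$ determines the controller, while its scale acts as an inverse learning rate. If the gain is frozen at $\lambda$ times its true value, the Lyapunov argument behind (2) requires $\mathrm{Re}(1/C)>\lambda/2$. Thus (2) is a tuning condition, and we ask: *does a learned gain tune itself, so that ordinary least squares has logarithmic regret without (2)?*

### 1.1 Our contributions

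We consider identifiable minimum-phase plants with $\mathrm{Re}\,C>0$. This is strictly weaker than (2), as $C(x)=1+x+x^2/2$ shows. All coefficients are unknown, including the sign of the gain, and the plant may be unstable.

1. With a safeguard that only multiplies the covariance matrix by a scalar, the regret is almost surely $O(\log T)$ and the controller converges to the optimal one. The safeguard acts finitely often, so the algorithm eventually coincides with the unmodified recursion (Theorem 3.1).
2. For the unmodified recursion, almost surely either the same conclusions hold or $\limsup y_t^2/t$ exceeds a positive constant. When the noise is weakly colored, the second alternative has probability zero (Theorem 4.1).

The order $\log T$ is optimal even for white Gaussian noise (Lai, 1986). One case remains open: we do not exclude perpetual bursts for the unmodified recursion in strongly colored noise.

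### 1.2 Related works

**Least squares in white noise.** Kumar (1990) proved optimality for almost every plant under Gaussian noise. Guo & Chen (1991) and Guo (1995) proved stability and logarithm laws with a known or modified gain. Liu (2026) removed the modification, using a least-squares energy identity to prove that the estimates are consistent. Singh et al. (2023) give finite-time bounds for a modified regulator. In colored noise the regression is misspecified, and the error bound of Lai & Wei (1982) that underlies much of this theory is unavailable.

**Colored noise.** Goodwin, Ramadge & Caines (1981) proved optimality of a stochastic gradient regulator, without a logarithmic rate. Extended least squares adds estimated noise terms to the regressor and is analyzed under (2) (Guo & Chen, 1991), as are its weighted versions (Bercu, 1995; Guo, 1996). We borrow nonincreasing weights from the latter. Lai & Ying (1991) obtain logarithmic regret with probing inputs and parallel estimators.

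**Scale invariance.** For the gradient regulator, Becker, Kumar & Wei (1985) already observed that updates are orthogonal to the estimate and that its Euclidean norm increases. From Arora et al. we take the strategy of bounding the accumulated loss by the norm, and then showing that the scale reaches a safe range and stays there. Our Theorem 2.3 also follows the pattern of Novikoff's perceptron bound.

## 2 General framework

### 2.1 The plant and the regulator

For $p,r\ge1$ and arbitrary initial values, the plant is
$$y_{t+1}=\sum_{i=1}^p a_iy_{t+1-i}+\sum_{i=1}^r b_iu_{t+1-i}+w_{t+1}+\sum_{i=1}^p c_iw_{t+1-i}. \tag{3}$$
Let $n=p+r$ and $\phi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-r+1})$. Starting from any $\theta_0$ and $V_0\succ0$, the regulator chooses $u_t$ by (1) and updates
$$V_{t+1}=V_t+\omega_t\phi_t\phi_t^\top,\qquad \theta_{t+1}=\theta_t+\omega_tV_{t+1}^{-1}\phi_t\,y_{t+1}. \tag{4}$$
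By (1), $y_{t+1}$ is the prediction error, so (4) is recursive least squares with weights $\omega_t$. The weights are adapted, nonincreasing and in $(0,1]$. Constant weights give the unmodified recursion, and lowering the weight is equivalent to shrinking the covariance matrix $V_t^{-1}$. We write $\tau_t=\sum_{j<t}\omega_j$, so $t\omega_t\le\tau_t\le t$.

Let $\hat b_t$ be the coefficient of $u_t$ in $\theta_t$. All statements hold almost surely on the event that $\hat b_t\neq0$ for all $t$, where (1) defines the input. This event has probability one if $\hat b_0\ne0$ and the conditional laws of the noise have no atoms, because $\hat b_{t+1}-\hat b_t$ is an adapted multiple of $y_{t+1}$.

### 2.2 Assumptions on the plant

Put $A(x)=\sum_i(a_i+c_i)x^{i-1}$, $B(x)=\sum_ib_ix^{i-1}$ and $C(x)=1+\sum_ic_ix^i$.

- **(A1)** The noise is adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[w_{t+1}|\mathcal F_t]=0$ and $\mathbb E[w_{t+1}^2|\mathcal F_t]=\sigma^2>0$. For some $\nu\in(2,4]$, $\mathbb E[|w_{t+1}|^\nu|\mathcal F_t]$ is bounded by a constant.
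- **(A2)** $B$ has no zeros in $|x|\le1$ (minimum phase).
- **(A3)** $\mathrm{Re}\,C>0$ on $|x|=1$.
- **(A4)** $A$ and $B$ are coprime, and $(a_p+c_p,b_r)\ne(0,0)$ (identifiability).

Constants $K$, and those hidden in $\lesssim$ and $\asymp$, depend only on the plant and $\sigma$. The symbols $O(\cdot)$ and $o(\cdot)$ and the word "large" may depend on the sample path.

We use two standard consequences of Chow's martingale convergence theorem and Kronecker's lemma (cf. Lai & Wei, 1982). For adapted $f_j$, almost surely,
$$\sum_{j<t}f_jw_{j+1}=O\Big(1+\big(\textstyle\sum_{j<t}f_j^2\big)^{2/3}\Big),\qquad \sum_{j<t}f_jw_{j+1}^2=(\sigma^2+o(1))\sum_{j<t}f_j+O(1). \tag{5}$$
The first sum converges when $\sum f_j^2<\infty$. The second statement requires $0\le f_j\le1$.

### 2.3 The intrinsic control problem

Let $z_t=y_{t+1}-w_{t+1}$ be the predictable part of the output. The *regret* is $R_T=\sum_{t<T}z_t^2$. With $\theta^*=(a+c,b)$, equation (3) reads
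$$v_t:=\theta^{*\top}\phi_t=z_t+\sum_ic_iz_{t-i}. \tag{6}$$
The optimal controller therefore sets $v_t=0$.

Let $\psi_t$ be $\phi_t$ with $u_t$ deleted. Write the predictor as $\alpha_t^\top\psi_t+\beta_tv_t$, where $\beta_t=\hat b_t/b_1$. Then (1) becomes $v_t=-(\alpha_t/\beta_t)^\top\psi_t$. We call $\alpha_t/\beta_t$ the *controller error* and $\beta_t$ the *scale*.

**Lemma 2.1.** *Assume (A2) and (A3). There are $\rho\in(0,1)$ and $\kappa>0$ with the following properties. Let $E_{t+1}=\rho E_t+\omega_tv_t^2$, where $E_0$ is one plus the squared norm of the initial values.*

1. *We have $\psi_t=\bar\psi_t+\xi_t$, where $\bar\psi_t=\sum_{j<t}h_jw_{t-j}$ for fixed vectors with $\|h_j\|\lesssim\rho^j$, and*
$$\omega_t\|\xi_t\|^2\lesssim E_t,\qquad \omega_tz_t^2\lesssim E_{t+1}. \tag{7}$$
2. *For all $s<t$ and every positive nonincreasing sequence $\pi_j$,*
$$\sum_{j=s}^{t-1}\pi_j\omega_jv_jz_j\ \ge\ \kappa\sum_{j=s}^{t-1}\pi_jE_{j+1}-K\pi_sE_s. \tag{8}$$
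3. *Under (A4), $\Gamma:=\sigma^2\sum_jh_jh_j^\top\succ0$.*

The proof is in Appendix A.

### 2.4 Key observation: the growth of the estimate

Define the squared norm $G_t$, the accumulated loss $U_t$ and the leverage $q_t$ by
$$G_t=\theta_t^\top V_t\theta_t,\qquad U_t=\theta^{*\top}V_t\theta^*=U_0+\sum_{j<t}\omega_jv_j^2,\qquad q_t=\omega_t\phi_t^\top V_{t+1}^{-1}\phi_t.$$
Since $1-q_t=\det V_t/\det V_{t+1}$, we have $\sum_{j<t}q_j\le\log(\det V_t/\det V_0)$. By (7), $\sum_{j<t}\omega_jz_j^2\lesssim E_0+U_t$.

**Lemma 2.2.** *The update is orthogonal to $\theta_t$ in the inner product defined by $V_{t+1}$. Moreover,*
$$G_{t+1}=G_t+\omega_tq_ty_{t+1}^2,\qquad V_{t+1}\theta_{t+1}=V_t\theta_t+\omega_t\phi_ty_{t+1}.$$

*Proof.* By (1), $V_{t+1}\theta_t=V_t\theta_t$ and $\theta_t^\top V_{t+1}(\theta_{t+1}-\theta_t)=\omega_t\theta_t^\top\phi_ty_{t+1}=0$. Both identities follow from (4). ∎

**Theorem 2.3.** *Under (A1)–(A3), $U_t\le2\kappa^{-2}G_t+O(1)$.*

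*Proof.* By Cauchy–Schwarz, Lemma 2.2, (8) and (5),
$$\sqrt{U_tG_t}\ \ge\ \theta^{*\top}V_t\theta_t=O(1)+\sum_{j<t}\omega_jv_j(z_j+w_{j+1})\ \ge\ \tfrac34\kappa U_t-O(1).$$
Now use $\sqrt{U_tG_t}\le\kappa U_t/2+G_t/(2\kappa)$. ∎

This argument compares $\theta_t$ with the whole ray through $\theta^*$, which is why the constant $1/2$ of (2) does not appear.

**Corollary 2.4.** *Under (A1)–(A3), if $M=\sup_t\omega_t\|\phi_t\|^2<\infty$ and $\sum_t\omega_tq_t<\infty$, then $U_t$ is bounded.*

*Proof.* We have $\mathrm{tr}(V_t^{-1}-V_{t+1}^{-1})=\omega_t\|V_{t+1}^{-1}\phi_t\|^2/(1-q_t)\ge q_t^2/M$, so $q_t\to0$. Lemma 2.2 and (5) give $G_t=O(1)+o(U_t)$. Apply Theorem 2.3. ∎

**Remark 2.5.** This already gives a result without (A4). Take $1/\omega_t=\max\{\log^2(t+3),\max_{j\le t}\|\phi_j\|^2\}$. Then $\sum_{j<t}q_j=O(\log t)$, so the corollary applies and $E_t\to0$. By (7), $\|\phi_t\|^2\lesssim\max_{j\le t}w_j^2+o(1/\omega_t)$. Kronecker's lemma yields $R_T=o(1/\omega_T)=o(\log^2T+\max_{j\le T}w_j^2)$. These weights tend to zero, whereas those below are eventually constant.

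## 3 Regulation with a safeguard

### 3.1 Settings and main theorem

**Assumptions on the weights.** Let $g(\tau)=(3+\tau)/\log(3+\tau)$, $\omega_{-1}=1$, and
$$\omega_t=\min\{\omega_{t-1},\ g(\tau_t)/\|\phi_t\|^2\}. \tag{9}$$
The safeguard *acts* at time $t$ if $\omega_t<\omega_{t-1}$. It uses no knowledge of the plant, and it neither projects the estimate nor perturbs the input.

**Theorem 3.1.** *Assume (A1)–(A4) and use the weights (9). Almost surely, the safeguard acts finitely many times and*
$$R_T=O(\log T),\qquad \big\|\theta_T/\hat b_T-\theta^*/b_1\big\|^2=O(\log T/T). \tag{10}$$

In particular, $T^{-1}\sum_{t\le T}y_t^2\to\sigma^2$, the minimum possible value, and $\sum_{t\le T}u_t^2=O(T)$.

### 3.2 Proof sketch

Both main theorems rest on the following statement about general weights.

**Proposition 3.2.** *Assume (A1)–(A4). There is $\eta_*>0$, depending only on the plant and $\sigma$, such that almost surely on the event*
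$$\tau_t\to\infty,\qquad G_t\to\infty,\qquad \limsup_t\ \omega_tz_t^2/\tau_t\le\eta_*,$$
*we have $G_t=O(\log t)$, $E_t\to0$ and $\|\alpha_t/\beta_t\|^2=O(\log t/\tau_t)$.*

By Theorem 2.3, the task is to bound $G_t$. Once $G_t$ is a small fraction of $\tau_t$, it grows only logarithmically as long as the scale $\beta_t$ stays away from zero. The danger is a nearly zero scale, which can produce an arbitrarily large input.

The norm prevents this. Since $G_t\gtrsim U_t$, a small scale forces $\alpha_t$ to carry the norm. The controller error is then large relative to its past values. By (8), the resulting loss pushes $\beta_t$ upward. The scale can therefore cross a band around zero only in the upward direction, and it cannot remain inside the band.

The full proofs are in Appendices B and C.

## 4 Regulation without a safeguard

### 4.1 Settings and main theorem

**Assumptions on the weights.** We now take $\omega_t\equiv1$.

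**Theorem 4.1.**

1. *Under (A1)–(A4), almost surely either (10) holds or $\limsup_ty_t^2/t>\eta_*$.*
2. *Assume (A1), and let $(a,b)$ satisfy (A2) and (A4) with $c=0$. There is $\gamma=\gamma(a,b,\sigma)>0$ such that (10) holds almost surely whenever $\|c\|\le\gamma$.*

By the first part, the regret is either logarithmic or at least linear along a subsequence. In particular, (10) holds whenever $T^{-1}\sum_{t\le T}y_t^2$ has a finite limit.

### 4.2 Proof sketch

The first part is Proposition 3.2 with $\tau_t=t$. For the second, a burst of order $\sqrt t$ excites the one direction that the noise leaves unexcited. When the color is weak, the bias is small, so the estimate is then close to $\theta^*$. The loop stays stable until the burst's energy is a small fraction of the elapsed time. At that point the scale is above the band, and it cannot return. The full proof is in Appendices C and D.

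## 5 Conclusions and future works

Learning the gain makes the least-squares regulator scale-invariant. The resulting growth of the norm replaces Ljung's condition by $\mathrm{Re}\,C>0$ and gives logarithmic regret with no noise model. Whether perpetual bursts can occur without the safeguard in strongly colored noise remains open. Our bounds are asymptotic and concern regulation with unit delay. Tracking a nonzero reference breaks the orthogonality in Lemma 2.2 and would need a further idea.

## A Proofs for the plant and the noise

*Proof of Lemma 2.1.* Since $\mathrm{Re}\,C$ is harmonic, (A3) implies that $C$ has no zeros in the closed unit disc. Consider (6) together with
$$y_t=w_t+z_{t-1},\qquad \sum_ib_iu_{t+1-i}=v_t-\sum_i(a_i+c_i)y_{t+1-i}.$$
These equations express $z_t$ as a stable linear filter of $v$, and $\psi_t$ as a stable filter of $w$ and $(v_j)_{j<t}$, up to decaying initial terms. Choose $\rho$ so that all impulse responses are at most $K\rho^j$, and let $\bar\psi$ be the response to $w$. Cauchy–Schwarz and the monotonicity of $\omega$ give (7).

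For $j\ge s$, write $z_j=z_j'+z_j''$, where $z'$ is the response to $v_s,v_{s+1},\dots$. Then $\omega_j(z_j'')^2\lesssim\rho^{j-s}E_s$. Let $\kappa_0=\min_{|x|=1}\mathrm{Re}(1/C)>0$. Causality and Parseval's identity give $\sum_{j=s}^i(v_jz_j'-\kappa_0v_j^2)\ge0$ for every $i$. By summation by parts, this remains true with the weights $\pi_j\omega_j$. Young's inequality for $v_jz_j''$ then gives
$$\sum\pi_j\omega_jv_jz_j\ge\tfrac{\kappa_0}2\sum\pi_j\omega_jv_j^2-K\pi_sE_s.$$
Since $(1-\rho)\sum\pi_jE_{j+1}\le\pi_sE_s+\sum\pi_j\omega_jv_j^2$, we obtain (8).

When $v=0$ we have $y=w$ and $u=-(A/B)w$. A null vector of $\Gamma$ thus gives polynomials with $FB=HA$, $\deg F<p$, $\deg H<r$ and $H(0)=0$. By (A4), $(F,H)$ is a constant multiple of $(A,B)$. Since $B(0)\ne0$, the multiple is zero. ∎

Fix a large integer $N$ and put $\epsilon=1/N$. The intervals $[i^N,(i+1)^N)$ are called *blocks*. A block starting at $l$ has length $(N+o(1))\,l^{1-\epsilon}$.

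**Lemma A.1.** *For $N$ large enough, almost surely $w_{t+1}^2+\|\bar\psi_t\|^2\le t^{1-3\epsilon}$ for large $t$. Moreover, over blocks $I=[l,l')$,*
$$\sum_{j\in I}\bar\psi_j\bar\psi_j^\top=|I|(\Gamma+o(1)),\qquad \max_{t\in I}\Big\|\sum_{j=l}^t\bar\psi_jw_{j+1}\Big\|=o(\sqrt l).$$

*Proof.* Each claim follows from Markov's inequality and Borel–Cantelli. The first uses the bounded $\nu$-th moments.

For the second, the centered products $w_{j-k}w_{j-k'}$ are martingale differences in $j$ for fixed $k,k'$. By the Burkholder and Minkowski inequalities, the centered sum over the $i$-th block has $L^{\nu/2}$ norm $O(|I|^{2/\nu})$. It exceeds $|I|/i$ with probability $O(i^{\nu/2}|I|^{1-\nu/2})$, which is summable for large $N$.

The maximum in the third claim has $L^\nu$ norm $O(|I|^{1/2})$. It exceeds any fixed multiple of $\sqrt l$ with probability $O(i^{-\nu/2})$. ∎

When $\tau_t\to\infty$, summation by parts gives $\sum_{j<t}\omega_j\bar\psi_j\bar\psi_j^\top=\tau_t(\Gamma+o(1))$. In particular, $\mathrm{tr}\,V_t=O(\tau_t+U_t)$.

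## B Proof of Proposition 3.2

Throughout this appendix, $\tau_t\to\infty$ and $G_t\to\infty$. By Theorem 2.3, $E_t\lesssim U_t\lesssim G_t$ for large $t$.

Least squares commutes with invertible linear changes of the regressor. We may therefore take $\phi_t=(\psi_t,v_t)$, $\theta^*=(0,1)$ and $\theta_t=(\alpha_t,\beta_t)$. Write
$$V_t=\begin{pmatrix}S_t&S_tk_t\\k_t^\top S_t&U_t\end{pmatrix},\qquad D_t=U_t-k_t^\top S_tk_t,$$
and put $m_t=\alpha_t+\beta_tk_t$, $e_t=v_t-k_t^\top\psi_t$ and $\ell_t=\omega_t\psi_t^\top S_t^{-1}\psi_t$. Block inversion, (1) and Lemma 2.2 give
$$G_t=m_t^\top S_tm_t+\beta_t^2D_t,\qquad m_t^\top\psi_t=-\beta_te_t,\qquad S_{t+1}m_{t+1}=S_tm_t+\omega_t\psi_ty_{t+1}, \tag{11}$$
$$D_{t+1}=D_t+\frac{\omega_te_t^2}{1+\ell_t},\qquad 1-q_t=\frac{D_t}{(1+\ell_t)D_{t+1}}, \tag{12}$$
$$\beta_{t+1}-\beta_t=\frac{\omega_t(v_t-k_{t+1}^\top\psi_t)\,y_{t+1}}{D_{t+1}},\qquad v_t-k_{t+1}^\top\psi_t=\frac{e_t}{1+\ell_t}. \tag{13}$$
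In particular, $D_t$ is nondecreasing and $0<D_0\le D_t\le U_t$.

We choose constants $\bar\beta<1/6$, $\eta$, $\eta_1$ and $\eta_*$ in this order, each sufficiently small given the previous ones. The constants hidden in $\lesssim$ do not depend on them. Put $\rho_1=(1+\rho)/2$ and $x_t=\omega_t\|\bar\psi_t\|^2/\tau_t$, so that $x_t\le t^{-3\epsilon}$ for large $t$.

Call $t$ *regular* if $G_t\le\eta\tau_t$, and *calm* if $E_t\le t^{-\epsilon}G_t$. At a large regular time, $\sum_{j<t}\omega_j\|\xi_j\|^2\lesssim\eta\tau_t$. Since $\Gamma\succ0$ and $k_t^\top S_tk_t\le U_t$, it follows that
$$S_t\asymp\tau_tI,\qquad \|k_t\|^2\lesssim U_t/\tau_t,\qquad \ell_t\lesssim\eta,\qquad \omega_t(k_t^\top\psi_t)^2\lesssim U_tx_t+\eta E_t. \tag{14}$$
At such a time, $\sum_{j\le t}q_j=O(\log\tau_t)$. Also,
$$\sum_{j\le t}E_j/U_j=O\Big(1+\sum_{j<t}\omega_jv_j^2/U_{j+1}\Big)=O(\log t),$$
so only $O(t^\epsilon\log t)$ times up to $t$ fail to be calm.

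**Lemma B.1 (Growth of the norm).** *Let $s$ be large, suppose all times in $[s,t)$ are regular, and let $Z=\max_{s\le j<t}\omega_jz_j^2$. Then, uniformly in $s$ and $t$,*
$$G_t\le K\big(G_s+\min\{D_t,Z\}\big)+O(\log\tau_t).$$

*Proof.* Let $d_j=1-D_j/D_{j+1}$. By (12), $d_j\le q_j\le\ell_j+d_j$. Lemma 2.2, (5) and (14) give
$$G_t\le G_s+K\eta G_t+2\sum_{j=s}^{t-1}d_j\omega_jz_j^2+O(\log\tau_t).$$
We have $v_j=e_j+k_j^\top\psi_j$ and $\omega_je_j^2\le2D_{j+1}$. So (14) yields $E_{j+1}\le\rho_1E_j+K(D_{j+1}+j^{-3\epsilon}G_t)$. Unrolling this recursion, and also using $\omega_jz_j^2\le Z$, we get
$$\omega_jz_j^2\lesssim\rho_1^{j-s}G_s+\sqrt{ZD_{j+1}}+j^{-3\epsilon}G_t.$$
Now $\sum_jd_j\sqrt{D_{j+1}}\le2\sqrt{D_t}$, and $\sum_{j=s}^{t-1}q_jj^{-3\epsilon}=o(1)$ as $s\to\infty$. After absorbing the small multiples of $G_t$,
$$G_t\le K\big(G_s+\sqrt{ZD_t}\big)+O(\log\tau_t).$$
Both $Z$ and $D_t$ are at most $KG_t$, so $ZD_t\lesssim G_t\min\{D_t,Z\}$. Young's inequality finishes the proof. ∎

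If all times in $[s,t]$ are also calm, then $Z\lesssim s^{-\epsilon}G_t$, and hence
$$G_t\le KG_s+O(\log\tau_t). \tag{15}$$

**Lemma B.2.** *If $t$ is large, regular and calm, and $|\beta_t|\ge\bar\beta$, then $\|\alpha_t/\beta_t\|^2\lesssim G_t/(\bar\beta^2\tau_t)$ and $t+1$ is calm.*

*Proof.* The first claim follows from $\alpha_t/\beta_t=m_t/\beta_t-k_t$, (11) and (14). It gives $\omega_tv_t^2\lesssim\bar\beta^{-2}(G_tx_t+\eta E_t)$. Therefore
$$E_{t+1}\le(\rho_1t^{-\epsilon}+K\bar\beta^{-2}t^{-3\epsilon})G_t\le(t+1)^{-\epsilon}G_{t+1}.\qquad∎$$

The next lemma is the auto-tuning step.

**Lemma B.3 (A small scale increases).** *Let $s$ be calm. Suppose every $j\in[s,t]$ is regular and has $G_j\le j^{\epsilon/2}D_j$, and every calm $j\in(s,t)$ has $|\beta_j|\le3\bar\beta$. Then, uniformly in $t$ as $s\to\infty$,*
$$\beta_t\ge\beta_s+\log(\tau_t/\tau_s)-o(1).$$

*Proof.* Sum (13) with $y_{j+1}=z_j+w_{j+1}$. The coefficient of $w_{j+1}$ is adapted, and its square is at most $(D_{j+1}-D_j)/D_{j+1}^2$, which is summable. The noise therefore contributes $o(1)$.

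Apply (8) with $\pi_j=1/D_{j+1}$, noting that $E_s/D_s\le s^{-\epsilon/2}$. By (7), (14) and Young's inequality,
$$\omega_j|k_{j+1}^\top\psi_j|\,|z_j|\le\tfrac\kappa2E_{j+1}+KU_{j+1}x_j.$$
Hence
$$\beta_t-\beta_s\ \ge\ \sum_{j=s}^{t-1}\frac{\frac\kappa2E_{j+1}-KU_{j+1}x_j}{D_{j+1}}-o(1). \tag{16}$$

For a block $I=[l,l')$, put $\Delta=\omega_l|I|/\tau_l=O(l^{-\epsilon})$. Then $\sum_Ix_j\lesssim\Delta$ and $\log(\tau_{l'}/\tau_l)\le\Delta$. The negative terms of (16) that lie in $I$ total at most $Kl^{\epsilon/2}\Delta$.

Discard the two end blocks and every block with $\omega_{l'}<\omega_l/2$. Among blocks of the latter kind starting in $[2^i,2^{i+1})$, the values $\omega_l$ sum to at most $2\omega_{2^i}$, so the values $\Delta$ sum to $O(2^{-i\epsilon})$. The discarded blocks thus account for $o(1)$, both in the negative terms and in $\log(\tau_t/\tau_s)$.

It remains to show that each other block contributes at least $\Delta$ to (16). Put $\mathcal E=\sum_{j\in I}E_{j+1}$, $U=U_{l'}$, $D=D_{l'}$ and $\tau=\tau_l$.

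*Case 1: $\mathcal E\ge l^{-\epsilon/4}D$.* The positive terms total at least $\frac\kappa2l^{-\epsilon/4}$. This dominates both $\Delta$ and the negative terms.

*Case 2: $\mathcal E<l^{-\epsilon/4}D$.* By (14),
$$\sum_I\omega_je_j^2\lesssim\mathcal E+\Delta U=o(D). \tag{17}$$
Thus $D_j=(1+o(1))D$ and $U_j=(1+o(1))U$ throughout the block. Also $\sum_I\omega_j\|\psi_j\|^2\lesssim\Delta\tau+\mathcal E=o(\tau)$, so $S_j$ changes by $o(\tau)$.

By (11), the change of $S_jm_j$ within the block is the sum of three terms:

- $\sum\omega_j\psi_jz_j$, which is $o(\sqrt{\tau U})$ by Cauchy–Schwarz;
- $\sum\omega_j\xi_jw_{j+1}$, which is $O(1+U^{2/3})$ by (5);
- $\sum\omega_j\bar\psi_jw_{j+1}$, which is $\omega_l\,o(\sqrt l)=o(\sqrt\tau)$ by Lemma A.1 and summation by parts.

Since $U_0\le U\lesssim\tau$, all three are $o(\sqrt{\tau U})$.

Let $m$ be the value of $m_j$ at a calm time of $I$. At that time,
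$$m^\top S_jm\ge G_j-9\bar\beta^2U_j\gtrsim U,$$
by Theorem 2.3 and the choice of $\bar\beta$. Hence $\|m\|^2\gtrsim U/\tau$, and $m_j=m+o(\|m\|)$ throughout $I$.

The times in $I$ that are not calm contribute $O(l^{1-2\epsilon}\log l)=o(|I|)$ to $\sum_I\|\bar\psi_j\|^2$. At calm times, $|m_j^\top\psi_j|\le3\bar\beta|e_j|$ by (11). Lemma A.1, (7) and (17) now give
$$\Delta\tau\|m\|^2\lesssim\sum_{j\in I\text{ calm}}\omega_j(m_j^\top\bar\psi_j)^2\lesssim\bar\beta^2(\mathcal E+\Delta U)+\|m\|^2\mathcal E.$$
Multiplying by $U/(\tau\|m\|^2)$ yields $\Delta U\lesssim\bar\beta^2(\mathcal E+\Delta U)+\eta\mathcal E$. So $\mathcal E\gtrsim\Delta U/(\bar\beta^2+\eta)$. For small $\bar\beta$ and $\eta$, the block contributes at least
$$\big(\tfrac\kappa2\mathcal E-K\Delta U\big)/D\ \ge\ \Delta U/D\ \ge\ \Delta.\qquad∎$$

Call a path *settled* if all large times are regular and calm and have $|\beta_t|\ge\bar\beta$. By (15) and Lemma B.2, a settled path satisfies all the conclusions of Proposition 3.2.

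**Lemma B.4.** *If some sufficiently large calm time $s$ has $G_s\le\eta_1\tau_s$, $G_s\le s^{\epsilon/4}D_s$ and $\beta_s>3\bar\beta$, then the path is settled.*

*Proof.* Suppose inductively that all times in $[s,t]$ are regular and calm, with scale at least $2\bar\beta$. By Lemma B.2, $t+1$ is calm. By (15), $G_j\le KG_s+O(\log\tau_j)$ for $j\in[s,t+1]$. Hence $t+1$ is regular, and $G_j\le j^{\epsilon/2}D_j$ on this interval. Apply Lemma B.3 from the last time in $[s,t]$ at which the scale exceeds $3\bar\beta$. It gives $\beta_{t+1}\ge3\bar\beta-o(1)\ge2\bar\beta$. ∎

*Proof of Proposition 3.2.* We first find a regular time. For large $t$ we have $\omega_ty_{t+1}^2\le2\eta_*\tau_t$. Lemma 2.2 gives $U_t\lesssim G_t=O(\tau_t\log(\tau_t+U_t))$. Thus $U_t\le\tau_t^2$ for large $t$, and $\sum_{j<t}q_j\le2n\log\tau_t+O(1)$. Summing by parts,
$$\sum_{j=1}^{t-1}\frac{G_j}{\tau_j}\cdot\frac{\omega_j}{\tau_{j+1}}\ \le\ O(1)+\sum_{j<t}\frac{G_{j+1}-G_j}{\tau_{j+1}}\ \le\ 4n\eta_*\log\tau_t+O(1).$$
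Since $\sum_{j<t}\omega_j/\tau_{j+1}\sim\log\tau_t$, there are arbitrarily large $s$ with $G_s\le5n\eta_*\tau_s$.

Fix one such $s$. By induction, Lemma B.1 with $Z\le2\eta_*\tau_t$ gives $G_t\le\eta_1\tau_t$ for all $t\ge s$. The same lemma then gives $G_t=O(D_t+\log t)$, so $G_t\le t^{\epsilon/4}D_t$ for large $t$.

There are infinitely many calm times. If only finitely many of them have $|\beta_t|<\bar\beta$, the path is settled by Lemma B.2. Otherwise, start from a large calm time with $|\beta_t|<\bar\beta$. Since $\tau_t\to\infty$, Lemma B.3 forces a later calm time with $|\beta_t|>3\bar\beta$. At the first such time it also gives $\beta_t\ge-\bar\beta-o(1)$, so $\beta_t>3\bar\beta$. Lemma B.4 applies. ∎

## C Proofs of Theorem 3.1 and Theorem 4.1(1)

**Eventually constant weights.** Suppose $\omega_t$ is eventually constant. Then $\tau_t$ grows linearly, and we claim that $G_t\to\infty$. If $U_t\to\infty$, this follows from Theorem 2.3. Otherwise $\sum z_t^2<\infty$, so $\sum y_t^2=\infty$, $\det V_t\to\infty$ and $\sum q_t=\infty$. Then $\sum q_ty_{t+1}^2=\infty$ by (5), which proves the claim.

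For such weights, the conclusions of Proposition 3.2 imply (10). Indeed, $R_T=O(U_T)=O(G_T)$, and the norm in (10) equals $\|\alpha_T/\beta_T\|/|b_1|$. Since $w_t^2=o(t)$, Theorem 4.1(1) follows.

**The weights (9).** Here $\omega_t\|\phi_t\|^2\le g(\tau_t)$, with equality whenever the safeguard acts. Since $g$ is increasing, (7) gives $\omega_tz_t^2=O(g(\tau_t))$. The last hypothesis of Proposition 3.2 therefore holds whenever $\tau_t\to\infty$. It remains to show that the safeguard acts finitely often.

Suppose it acts infinitely often. We have
$$\omega_t\|\phi_t\|^2\lesssim\tau_tt^{-3\epsilon}+E_{t+1},\qquad \tau_tt^{-3\epsilon}=o(g(\tau_t)),$$
so $E_t$ does not tend to zero. Hence $U_t\to\infty$, and $G_t\to\infty$ by Theorem 2.3. Also $\tau_t\to\infty$, since otherwise Corollary 2.4 would bound $U_t$. Proposition 3.2 now gives $E_t\to0$, a contradiction. ∎

## D Proof of Theorem 4.1(2)

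For $c$ near zero,ssumptions (A3) and (A4) hold. The constants of Lemma 2.1 and the eigenvalue bounds for $\Gamma$ can be chosen uniformly there, and hence so can $\bar\beta,\eta,\eta_1,\eta_*$. Let $\delta$ be sufficiently small given these, and put $\gamma=\delta^2$. We keep the coordinates of Appendix B, with $\tau_t=t$.

In these coordinates $(a,b)$ becomes $\theta^\dagger=(-\tilde c,1)$, where $\tilde c$ is $c$ padded with zeros. Put
$$H_t=\|\theta_t-\theta^\dagger\|_{V_t}^2=\|\alpha_t+\tilde c+(\beta_t-1)k_t\|_{S_t}^2+(\beta_t-1)^2D_t.$$
Lemma 2.2 gives $H_{t+1}-H_t=(y_{t+1}-\theta^{\dagger\top}\phi_t)^2-(1-q_t)y_{t+1}^2$. The first term is the square of the colored noise in (3). By (5),
$$H_t+\sum_{j<t}(1-q_j)y_{j+1}^2\le(\sigma^2+K\delta^4)\,t\quad\text{for large }t. \tag{18}$$

**Lemma D.1.** *The bound $U_t\le t^{4n+4}$ holds at every large $t$ with $D_t\le t^{3/2}$. It also holds for infinitely many $t$.*

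*Proof.* First let $t$ be large and suppose that
$$|v_j|\le t(1+\|\psi_j\|)\quad\text{for all }j<t. \tag{19}$$
By the matrix determinant lemma,
$$\prod_{j<t}\frac{1+\phi_j^\top V_j^{-1}\phi_j}{1+\phi_j^\top(V_j+t^4I)^{-1}\phi_j}\le\det(I+t^4V_0^{-1})=O(t^{4n}).$$
Each factor is at least one, so at most $2n$ factors exceed $t^2$. Call their indices exceptional.

At every other index, $1/(1-q_j)\le t^2+\|\phi_j\|^2/t^2$. For $i\le t$, (18) therefore bounds the sum of $y_{j+1}^2$ over nonexceptional $j<i$ by $O(t^3+U_i/t)$. By (6), $U_i=O(t+\sum_{j<i}y_{j+1}^2)$. Hence
$$U_i=O\Big(t^3+\sum_{j<i\text{ exceptional}}y_{j+1}^2\Big).$$
By (7) and (19), $y_{j+1}^2=O(t^2(t+U_j))$. Induction over the exceptional indices gives $U_t=O(t^{4n+3})$.

It remains to verify (19). The vector $(-k_t,1)$ has squared $V_t$-norm $D_t$. If $D_t\le t^{3/2}$, this gives $\|k_t\|=O(t^{3/4})$ and $|v_j-k_t^\top\psi_j|\le t^{3/4}$, so (19) holds. If there are only finitely many such $t$, then (18) gives $\beta_j\to1$ and $\|\alpha_j\|=O(\sqrt j)$. In that case (19) holds for all large $t$. ∎

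Call $t$ *tame* if $U_t\le\exp(\log^2t)$.

**Lemma D.2.** *At every large tame time $t$:*

1. *If $D_t\le3\delta t$, then $U_t\lesssim\delta t$ and $G_t\lesssim\delta t$.*
2. *If $D_t\ge\delta t/2$, then $\beta_t\ge1/2$ and $E_{t+1}\le\rho_1E_t+K\delta^4\|\bar\psi_t\|^2$.*

*Proof.* Tameness gives $\sum_{j<t}q_j=O(\log^2t)$. Expanding $y_{j+1}=z_j+w_{j+1}$ in (18) and using (5), we obtain
$$H_t+\sum_{j<t}(1-q_j)z_j^2\lesssim\delta^4t.$$
Delete from $[0,t)$ each time with $q_j>1/2$ and the next $\lceil\log^3t\rceil$ times. This removes $O(\log^5t)$ times. Call the remaining set $J$.

By (6), $E_{j+1}\lesssim\rho^jE_0+\sum_{i\le j}\rho^{j-i}z_i^2$. The indices with $q_i>1/2$ contribute $O(\rho^{\log^3t}U_t)=o(1)$ to the sum over $j\in J$. Hence $\sum_J(v_j^2+\|\xi_j\|^2)\lesssim\delta^4t$. Lemma A.1 then gives $\sum_J\psi_j\psi_j^\top\asymp tI$. Since $\sum_J(v_j-k_t^\top\psi_j)^2\le D_t$, we conclude that
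$$S_t\succeq tI/K,\qquad \|k_t\|^2\lesssim\delta^4+D_t/t.$$

In case 1,
$$U_t\le U_0+2D_t+2\|k_t\|^2\sum_{j<t}\|\psi_j\|^2\lesssim\delta(t+U_t).$$
So $U_t\lesssim\delta t$, and Lemma 2.2 gives $G_t\lesssim U_t+O(\log^2t)\lesssim\delta t$.

In case 2, the formula for $H_t$ gives $(\beta_t-1)^2\lesssim\delta^4t/D_t\lesssim\delta^3$. It also gives $\|\alpha_t\|^2\lesssim\delta^4+(\beta_t-1)^2\|k_t\|^2\lesssim\delta^4$. Thus $v_t^2\lesssim\delta^4(\|\bar\psi_t\|^2+E_t)$, which proves the recursion. ∎

*Proof of Theorem 4.1(2).* We first show that $D_t\le\delta t$ infinitely often. If not, take a large $s$ with $U_s\le s^{4n+4}$. By induction with Lemma D.2(2), every later $t$ is tame and has $U_t\lesssim U_s+\delta^4t$. This contradicts $U_t\ge D_t>\delta t$.

Suppose $D_t\le3\delta t$ for all large $t$. Lemmas D.1 and D.2(1) give $\limsup z_t^2/t\le K\delta\le\eta_*$, and Proposition 3.2 applies.

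Otherwise, take a large $s$ with $D_s>3\delta s$, and let $T$ be the first later time with $D_T\le\delta T$. Since $D_t$ is nondecreasing, $T>3s$ and $D_T\ge\delta(T-1)$. Lemmas D.1 and D.2(1) give $U_T\lesssim\delta T$ and $G_T\lesssim\delta T$, while Theorem 2.3 gives $G_T\gtrsim\delta T$.

Every $j\in[T/2,T]$ is therefore tame and has $D_j\ge\delta j/2$. Lemma D.2(2) yields $\beta_T\ge1/2>3\bar\beta$ and $E_T=O(T^{1-3\epsilon})$. Thus $T$ is calm, with $G_T\le\eta_1T$ and $G_T\le T^{\epsilon/4}D_T$. By Lemma B.4 the path is settled, and (10) follows as in Appendix C. ∎
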